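# Inverse Frequent Itemset Mining: Error, Running Time, and a Threshold under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse frequent itemset mining asks for a transaction database with prescribed itemset supports. Both the exact and the approximate problem are **NP**-hard, so **NP**-hardness does not tell us what is gained by tolerating errors. We answer this question for $t$ items and itemsets of size at most a fixed $k\ge2$. Known tools achieve additive error $Kt^{k/2}$, for a constant $K$, in time $2^t$ times a polynomial. We prove that, under the Exponential Time Hypothesis (ETH), error $ct^{k/2}$ for a smaller constant $c>0$ requires time $2^{t^k/\mathrm{polylog}\,t}$. Thus the exponent jumps from $t$ to nearly $t^k$ within a constant factor of the error. For exact supports we exclude time $2^{o(t^k)}$ under ETH. We also show that the known bound $2^{O(t^k\log t)}$ is optimal unless nondeterministic linear time has deterministic subexponential algorithms. The case $k=2$ of the exact problem is Chvátal's intersection pattern problem.

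## 1 Introduction

Frequent itemsets have served as a summary of basket data since the work of Agrawal, Imieliński, and Swami [1]. An organization that cannot publish its transactions may publish a synthetic database with the same itemset supports instead. Constructing such a database is called inverse frequent itemset mining. Mielikäinen [21] and Calders [6] proved that it is **NP**-hard.

Wang and Wu [25] proposed to relax the problem by allowing an additive error $O(m)$ in each of the $m$ supports. With this allowance, a basic solution of a linear program can be rounded to a database. They proved that the relaxed problem is still **NP**-complete.

These results leave open whether the relaxation helps, and how much error it needs. The linear program has one variable for each of the $2^t$ possible transactions, and the reductions known to us give no lower bound beyond $2^{\Omega(t)}$. They are consistent with the possibility that an exact database can be found about as fast as a fractional one. In this paper we rule that out under ETH, and we locate the error at which the two problems separate.

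We use the following terminology. A transaction is a subset of a set $\mathcal I$ of $t$ items, and a database $\mathcal D$ is a multiset of transactions. The number of transactions containing an itemset $I$ is $support(I,\mathcal D)$. Given a list of distinct itemsets $I$ with integer *targets* $s_I$, the *error* of $\mathcal D$ is
$$\max_I|support(I,\mathcal D)-s_I|.$$
The list always includes the empty itemset, whose target is the desired database size $n$. Numbers are written in binary. For a fixed $k\ge2$ and a function $E=E(t)\ge0$, we consider the following promise problem.

**$k$-SUPPSAT$[E]$**

*Instance*: A set of $t$ items and $m$ itemsets of size at most $k$ with their targets, such that either some database has error $0$ or every database has error greater than $E$.

*Question*: Is there a database with error $0$?

An instance is *complete* if it lists all itemsets of size at most $k$. Then $\sqrt m=\Theta(t^{k/2})$. A generator that achieves error $E$ on exactly satisfiable instances solves this problem, since we can run it with a clock and check its output. Our lower bounds therefore apply to generators too.

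**IP** (Intersection Pattern [8])

*Instance*: A $t\times t$ integer matrix $C$.

*Question*: Are there sets $S_1,\dots,S_t$ with $|S_i\cap S_j|=C_{ij}$ for all $i,j$?

A complete instance of 2-SUPPSAT$[0]$ becomes an instance of **IP** when we add one set of size $n$ that is required to contain all the others.

The table gives the resulting picture, with polynomial factors omitted. The constants $K$ and $a$ are absolute, and $c>0$ depends on $k$.

| Permitted error | Sufficient time | Time excluded by ETH |
|---|---|---|
| $Kt^{k/2}\le E\le t^{O(1)}$ | $2^t$ | $2^{o(t)}$ |
| $E\le ct^{k/2}$ | $2^{O(t^k\log t)}$ | $2^{t^k/(\log t)^a}$ |
| $E=0$ | $2^{O(t^k\log t)}$ | $2^{o(t^k)}$ |

The algorithms and the first row follow from known results. Our contribution is the lower bounds in the last two rows, together with a matching bound for $E=0$ under a hypothesis on nondeterministic linear time. All three hold for complete instances with $n=O(t^{2k})$.

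Section 2 gives the algorithms. Section 3 proves the main lower bound, and Section 4 treats exact supports. Section 5 discusses related work and the origins of our techniques. Section 6 concludes.

## 2 Approximations

ETH states that 3SAT requires time exponential in the number of variables. By the sparsification lemma [16], it implies that formulas with $N$ clauses cannot be decided in time $2^{o(N)}$.

Let $A$ be the $m\times2^t$ matrix with $A_{I,T}=1$ if $I\subseteq T$ and $A_{I,T}=0$ otherwise. Databases with error $0$ are the nonnegative integer solutions of $Ax=s$. Note that $m\le t^k+1$.

**Lemma 2.1.** *If $Ax=s$ has a nonnegative real solution, then some database with exactly $n$ transactions has error $O(\sqrt m)$. The condition can be tested in time $2^t\,\mathrm{poly}(t,m,\log n)$, and a randomized algorithm finds the database within the same bound.*

**Proof.** Apply the ellipsoid method to the dual program, separating by enumeration of the $2^t$ columns [14]. This decides feasibility and yields a solution $x$ with at most $m$ nonzero coordinates. By Spencer's theorem [24] and the transference bound of [19], the coordinates of a real vector of dimension at most $m$ can be rounded up or down so that any $m$ given zero-one linear forms change by $O(\sqrt m)$. Such a rounding can be found in randomized polynomial time [20]. Round $x$ in this way, and then add or delete $O(\sqrt m)$ transactions to restore the size. Q.E.D.

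**Theorem 2.2.** *There is a constant $K$ such that, for every fixed $k\ge2$:*

1. *If $E\ge Kt^{k/2}$, then $k$-SUPPSAT$[E]$ is solvable in time $2^t\,\mathrm{poly}(t,\log n)$.*
2. *For every $E$, it is solvable in time $2^{O(t^k\log t)}\,\mathrm{poly}(\log n)$.*
3. *If $E\le t^{O(1)}$ and ETH holds, it is not solvable in time $2^{o(t)}\,\mathrm{poly}(\log n)$.*

**Proof.** A target outside $[0,n]$ can be rejected at once. For part 1, Lemma 2.1 shows that it suffices to test real feasibility. Part 2 follows from Eisenbrand and Weismantel [11], who solve integer programs $Ax=s$, $x\ge0$, with $m$ zero-one rows in time $m^{O(m)}$ times a polynomial in the size of the program.

For part 3 use the reduction of [25] from 3-colorability, which under ETH has no algorithm subexponential in the number of vertices [16]. Each vertex has three items, one per color, each with target $n/3$. Two colors of one vertex have joint target $0$, and so do equal colors at the ends of an edge. The three cyclic shifts of a coloring give error $0$. Conversely, in a database with error at most $E$, all but $O(t^2E)$ transactions are proper colorings, by the count in Lemma 3.3 below. Take $n$ to be a sufficiently large polynomial that is divisible by three. Q.E.D.

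## 3 Generating databases with small error

To prove the main lower bound we must store a formula with almost $t^k$ clauses in the targets, using only $t$ items. We first convert the formula into a covering problem whose sets have a very short description, so that only the demands depend on the formula. We then arrange that the supports measure the Fourier transform of the coverage. By Parseval's identity, an error $E$ in every support permits only $O(E^2)$ mistakes in the whole cover.

We use four published results.

**(F1)** [3, 9, 22] A 3CNF formula $\varphi$ with $N$ clauses can be transformed in polynomial time into a formula $\psi$ with $N'$ clauses of three literals each, where $N\le N'\le N(\log N)^{O(1)}$ and every variable occurs $O(1)$ times. If $\varphi$ is satisfiable, so is $\psi$. Otherwise every assignment falsifies at least $\gamma_0N'$ clauses, for an absolute constant $\gamma_0>0$.

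**(F2)** (Assignment testers [3, 9].) For every $\delta>0$ there are $q$ and $\rho>0$ with the following property. A circuit $C$ can be transformed in time $O(|C|^{a_1})$ into a list of $O(|C|\log^{a_1}|C|)$ constraints of arity at most $q$, on its input bits and auxiliary Boolean variables. Every accepted input extends to an assignment satisfying all constraints. If an input has relative Hamming distance greater than $\delta$ from every accepted input, then every extension violates at least a fraction $\rho$ of them. The exponent $a_1$ does not depend on $\delta$.

**(F3)** (Routing [4].) Every permutation of $[\ell]^h$ is a product of $2h-1$ permutations, of which the $j$-th changes only coordinate $\min(j,2h-j)$. The factors can be found in time polynomial in $\ell^h$.

**(F4)** (Expanders; see [9, 22].) There is a constant $d_0$ such that, on any finite vertex set, we can construct in polynomial time a loopless multigraph of maximum degree at most $d_0$ in which every set $S$ of at most half the vertices has at least $|S|$ outgoing edges.

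Throughout, $N$ is sufficiently large. Implicit constants may depend on the fixed parameters unless they are called absolute.

### Constraints with a short description

**Lemma 3.1.** *There are absolute constants $a_0,a_2$ such that the following holds for every $h\ge2$, with suitable $q$ and $\gamma_1>0$. A formula $\varphi$ with $N$ clauses can be transformed in polynomial time into an integer $\ell\ge N^{1/h}$ and a list of $M_0$ Boolean constraints of arity at most $q$, where $\ell^{h-1}\le M_0\le N(\log N)^{a_0}$, such that:*

1. *If $\varphi$ is satisfiable, so is the list. Otherwise every assignment violates at least $\gamma_1M_0$ constraints.*
2. *Given only $\ell$ and the index of a constraint, we can list in time $\ell^{a_2}$ its variables and, for each of them, all constraints that read it.*

**Proof.** Take $\psi$ from (F1). Let $\ell$ be the least multiple of three with $W=\ell^h\ge6N'$, so that $W=O(N')$. A *line* in $[\ell]^h$ is obtained by fixing all coordinates but one.

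Place the $3N'$ literal occurrences in $[\ell]^h$ in two ways, filling the remaining positions with dummies. In the initial placement, all occurrences of a variable lie on one line in direction 1. Greedy packing achieves this, since variables occur $O(1)$ times. For the final placement, divide each line in direction 1 into consecutive triples, and give each clause a triple. By (F3), these placements are layers $0$ and $2h-1$ of a sequence in which stage $j$ moves occurrences only along lines of one direction.

Each position in each layer holds a *packet*, which consists of a fixed label and a Boolean variable, its value. The label gives the name of the variable of $\psi$ occurring there, with name $0$ for dummies. It also gives a symbol in $\{0,1,*\}$. For a real occurrence in the final layer, the symbol is the value that falsifies the literal. All other symbols are $*$.

Encode a packet as the codeword of its label in a linear code of length $\lambda=(\log W)^{O(1)}$ and constant relative distance, followed by $\lambda$ copies of its value. Distinct packets then differ in a constant fraction of their bits.

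A *switch* is a stage $j$ together with a line in the direction of that stage. It sees the $2\ell$ packets on this line in layers $j-1$ and $j$. Let $C$ be a circuit that checks three conditions:

- All $2\ell$ encodings are valid.
- Packets with equal names have equal values.
- No triple in layer $j$ has all three values equal to their symbols.

Using a sorting network, $C$ has size $\ell(\log W)^{O(1)}$. It is the same circuit for every switch.

Apply (F2) to $C$, with a constant $\delta$ chosen below. Give each switch a copy of the resulting constraints with fresh auxiliary variables. Substitute constants for the label bits, and the packet's variable for the copies of its value. There are $(2h-1)\ell^{h-1}$ switches, which gives the bounds on $M_0$.

We regard a constraint as reading all variables left in its scope after the substitution. The scopes then do not depend on $\varphi$, and each variable belongs to at most two switches. Running the construction of (F2) on $C$ proves part 2. Its exponent is absolute, because factors depending on $h$ and $\delta$ are at most $\ell$ for large $N$.

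A satisfying assignment of $\psi$ gives values accepted by every switch. Now let $\varphi$ be unsatisfiable, and fix any assignment. Call a switch *bad* if at least a fraction $\rho$ of its constraints are violated. For every other switch, choose an accepted input within distance $\delta$ of its actual input. The two differ in $O(\delta\ell)$ packets.

Call an occurrence *spoiled* if it passes through a bad switch or is carried by one of these differing packets. If $B$ switches are bad, then at most $\ell B+O(\delta hW)$ occurrences are spoiled. Choose $\delta$ so that the second term is at most $\gamma_0N'/2$.

An unspoiled occurrence has the same value in all layers. Unspoiled occurrences of one variable agree, since they share a switch in stage 1. They therefore define an assignment to $\psi$, which satisfies every clause whose three occurrences are unspoiled. Hence $\ell B\ge\gamma_0N'/2$. A constant fraction of the switches are bad, and part 1 follows. Q.E.D.

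### A covering problem

Let $R=2^r$ and $M=R^k$. A *tile system* has *cells* $(j,v)$, with a row $j\in[g]$ and an address $v\in(\mathbb F_2^r)^k$. Each cell has a demand $d(j,v)\in\{0,1\}$. The system also has a family of *tiles*. A tile is a nonempty set of cells with at most one cell in each row, written by giving an address or a blank for each row. For a multiset of tiles, a cell is *wrong* if the number of tiles containing it differs from its demand.

**Lemma 3.2.** *For fixed $k$ there are $g$ and $\gamma>0$ such that $\varphi$ can be transformed in polynomial time into a tile system with $\sqrt N\le M=O(N(\log N)^{a_0})$, together with a circuit of size at most $R^{1/4}$ that recognizes its tiles. If $\varphi$ is satisfiable, some multiset of tiles leaves no cell wrong. Otherwise every multiset leaves at least $\gamma M$ cells wrong.*

**Proof.** Apply Lemma 3.1, with $h$ chosen below, and regard the constraints as nodes. For each variable, put an expander (F4) on the nodes that read it. Give each node $\Delta=2qd_0$ ports. Attach its edges to the ports in a canonical order, using the first half for edges to larger nodes and the second half for edges to smaller nodes. The two ends of an edge then have different port numbers.

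Each satisfying assignment of constraint $v$ induces a pattern in $\{0,1\}^\Delta$: a used port carries the value of its edge's variable, and an unused port carries $0$. Let $P_v$ be the set of these patterns.

Take the least $r$ with $M\ge M_0$, and use the node indices as addresses. There is one main row, one row for each pattern $\sigma\in\{0,1\}^\Delta$, and one row for each port. At a node $v$, the main cell and the port cells have demand $1$. The cell of $\sigma$ has demand $1$ if $\sigma\in P_v$. All other demands are $0$. There are three kinds of tiles:

- For each node $v$ and each $\sigma\in\{0,1\}^\Delta$, a *node tile* contains the main cell, the cell of $\sigma$, and the cells of the ports $i$ with $\sigma_i=0$, all at address $v$.
- A *filler* consists of a single pattern cell.
- An *edge tile* consists of the two port cells of an edge.

By part 2 of Lemma 3.1, the tiles are recognized by a circuit of size $\ell^{a_3}$, where $a_3$ is absolute. Choose $h\ge 4ka_3+1$. Then $\ell^{a_3}\le M^{1/(4k)}=R^{1/4}$.

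Given a satisfying assignment, take the node tiles of the induced patterns, the fillers of the other permitted patterns, and the tiles of the edges with value $1$. No cell is wrong.

Conversely, suppose that a multiset leaves $\nu$ cells wrong. Call a node *good* if no cell at its address is wrong. At most $\nu$ nodes are not good. A good node $v$ has exactly one node tile, and its pattern $\sigma$ lies in $P_v$. The edge tile at its port $i$ has multiplicity exactly $\sigma_i$. For each good node choose a satisfying assignment that induces its pattern. Adjacent good nodes agree on the variable of their edge.

Give each variable its majority value among the good nodes that read it. Let $S$ be the set of good nodes that dissent. In this variable's expander, every edge leaving $S$ ends at a node that is not good. So $|S|$ is at most $d_0$ times the number of such nodes reading the variable. Summing over the variables, the majority assignment violates at most $(1+qd_0)\nu$ constraints. If $\varphi$ is unsatisfiable, this is at least $\gamma_1M_0\ge\gamma_12^{-k}M$. Q.E.D.

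### From tiles to itemsets

Given a list of Boolean constraints, create two items $\langle u=0\rangle$ and $\langle u=1\rangle$ for each variable $u$. For each constraint, create one item per satisfying assignment of its variables. The items of one variable, or of one constraint, form a *group*. Two items *conflict* if they lie in the same group, or if one is a constraint item and the other is a variable item that contradicts it.

Targets are *admissible* if conflicting pairs have target $0$ and the singleton targets in each group sum to $n$. A satisfying assignment gives a transaction with one item from each group, and the supports of any database of such transactions are admissible. In the other direction, an arbitrary transaction defines an assignment: $u=1$ if and only if $\langle u=1\rangle$ is present.

**Lemma 3.3.** *Suppose that the constraints have bounded arity, the targets are admissible, and $\mathcal D$ has error at most $E$. Then each group is met exactly once by all but $O(E)$ transactions, and each constraint is violated by $O(E)$ transactions.*

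**Proof.** Fix a group of $Q$ items, and let $y$ be the number of them in a transaction. We have
$$\mathbf 1[y\ne1]\le(y-1)^2=1-y+2\binom y2 .$$
The sum of the right side over $\mathcal D$ is a linear combination of supports that vanishes at the targets. It is therefore at most $(1+Q^2)E$.

A transaction satisfies a constraint if it meets the groups of the constraint and of its variables exactly once, with no conflict among these items. Only $O(1)$ groups and pairs are involved. Q.E.D.

**Lemma 3.4.** *Consider a tile system from Lemma 3.2. In time $2^{O(R^{k-1/2}\log R)}$ we can list complete instances with $t=\Theta(R)$ and $n=O(M^2)$ that have the following properties.*

1. *If some multiset of tiles leaves no cell wrong, then some listed instance has a database with error $0$.*
2. *If some listed instance has a database with error at most $E$, then some multiset of tiles leaves $O(E^2)$ cells wrong.*

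**Proof.** A *record* is a $g\times k$ array with entries $w_{j,i}\in\mathbb F_2^r\cup\{\bot\}$. If its row $j$ has no blank, it covers the cell $(j,(w_{j,1},\dots,w_{j,k}))$. A tile is a record whose unused rows are entirely blank. A record is *idle* if every row contains a blank, and *legal* if it is a tile or is idle.

*The items.* Write each entry as $r+1$ bits, namely a flag and a word, with all bits zero for $\bot$. Split it into four pieces of length $e=\lceil(r+1)/4\rceil$, padding with zeros. For each of the $4gk$ pieces $p$, introduce a table of variables $f_p(\beta)$, $\beta\in\mathbb F_2^e$. The intended value of $f_p(\beta)$ is the inner product of $\beta$ with the piece. Impose three families of constraints.

(i) Apply (F2), with $\delta=1/(16gk)$, to a circuit that accepts exactly the intended tables of legal records. This circuit has size $R^{1/4}r^{O(1)}$.

(ii) For all $p,\beta,\beta'$, require $f_p(\beta)=f_p(\beta')+f_p(\beta+\beta')$.

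(iii) For each entry $(j,i)$, each $\alpha\in\mathbb F_2^r$, and each $\tau\in\mathbb F_2$, introduce a variable $x_{j,i,\alpha,\tau}$. Its intended value is $1$ exactly when $w_{j,i}\ne\bot$ and $\alpha\cdot w_{j,i}=\tau$. This is a function of at most five table variables of the entry, one for the flag and four for the inner product. Require the variable to equal that function.

Create the items for these constraints as above. The items of the variables $x_{j,i,\alpha,\tau}$ and of their constraints (iii) are *local* to the entry $(j,i)$. There are $\Theta(R)$ local items and $O(\sqrt R)$ others.

For each legal record $w$, fix a satisfying assignment with the intended values, and let $T(w)$ be its transaction. Whether a local item belongs to $T(w)$ depends only on the corresponding entry of $w$.

*The targets.* For each nonempty set $J$ of at most $k$ positions of the array, and each $z\in(\mathbb F_2^r\cup\{\bot\})^J$, introduce a number $H_J(z)$. It is meant to count the records that equal $z$ on $J$. If $|J|=k$ and $z$ has no blank, set
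$$H_J(z)=\begin{cases}d(j,z)&\text{if $J$ is row $j$,}\\ gM&\text{if $J$ is not a row.}\end{cases}\tag{1}$$

Let $n_{\max}=gM\bigl(1+\binom{gk}{k}M\bigr)$. Try all values in $[0,n_{\max}]$ for $n$, for the remaining $O(R^{k-1})$ numbers $H_J(z)$, and for the targets of the $O(R^{k-1/2})$ itemsets containing a nonlocal item.

For a nonempty itemset of local items, let $J$ be the set of their positions. Its target is the sum of $H_J(z)$ over those $z$ that make all its items present. List the resulting instance if its targets are admissible. The running time is as claimed.

*Proof of part 1.* A multiset with no wrong cell has at most $gM$ tiles. Take each set $J$ of $k$ positions that is not a row, and each blank-free $z$. Add copies of the record that equals $z$ on $J$ and is blank elsewhere, until the count in (1) is reached. This record is idle and affects no other count in (1).

We obtain at most $n_{\max}$ legal records satisfying (1). One of the trials agrees with their counts and with the supports of their transactions $T(w)$. That trial is admissible, and these transactions have error $0$.

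*Proof of part 2.* Let $\mathcal D$ have error at most $E$. Decode each transaction to a legal record whose intended tables are nearest to its own tables. Call a variable *incorrect* in a transaction if it differs from its intended value for the decoded record. We claim that each fixed variable $f_p(\beta)$ is incorrect in only $O(E)$ transactions.

By Lemma 3.3 and averaging, only $O(E)$ transactions violate a fraction $\rho$ or more of the constraints (i). Likewise, only $O(E)$ violate half or more of the constraints (ii) for the given $p$ and $\beta$. Consider any other transaction. By (F2), at most $\delta\cdot4gk\cdot2^e=2^e/4$ of its table variables are incorrect. Hence $f_p(\beta')$ and $f_p(\beta+\beta')$ are both correct for at least half of the $\beta'$. For one such $\beta'$ the constraint (ii) holds, so $f_p(\beta)$ is correct. This proves the claim.

By (iii) and Lemma 3.3, each fixed $x_{j,i,\alpha,\tau}$ is also incorrect in only $O(E)$ transactions.

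Let $\zeta_j(v)$ be the number of decoded records covering $(j,v)$, minus $d(j,v)$. Fix $\alpha_1,\dots,\alpha_k$ and $\tau_1,\dots,\tau_k$, and consider the itemset
$$\{\langle x_{j,i,\alpha_i,\tau_i}=1\rangle: i\in[k]\}.$$
By (1), its target in every trial is the total demand in row $j$ of the addresses with $\alpha_i\cdot v_i=\tau_i$ for all $i$. Its support differs by $O(E)$ from the total decoded coverage of those cells. Therefore
$$\Bigl|\sum_{v:\ \alpha_i\cdot v_i=\tau_i\ \forall i}\zeta_j(v)\Bigr|=O(E).$$

Adding these $2^k$ sums with signs $(-1)^{\tau_1+\dots+\tau_k}$ shows that every Fourier sum of $\zeta_j$ is $O(E)$. Parseval's identity gives
$$\sum_v\zeta_j(v)^2=\frac1M\sum_{\alpha}\Bigl(\sum_v(-1)^{\alpha\cdot v}\zeta_j(v)\Bigr)^2=O(E^2).$$
The numbers $\zeta_j(v)$ are integers, so only $O(E^2)$ of them are nonzero. Discarding the idle records leaves the required multiset of tiles. Q.E.D.

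**Theorem 3.5.** *There is an absolute constant $a$, and for every $k\ge2$ a constant $c>0$, such that the following holds under ETH. If $E\le ct^{k/2}$, then $k$-SUPPSAT$[E]$ cannot be solved in time $2^{t^k/(\log t)^a}$, even on complete instances with $n=O(t^{2k})$.*

**Proof.** Apply Lemmas 3.2 and 3.4 to a formula $\varphi$ with $N$ clauses. Since $t^k=\Theta(M)$, we can choose $c$ so that the bound $O(E^2)$ in Lemma 3.4 is less than $\gamma M$. If $\varphi$ is satisfiable, some listed instance has a database with error $0$. Otherwise, every database has error greater than $E$ on every listed instance.

Run the supposed algorithm, with a clock, on each listed instance, and accept if some run accepts. This decides $\varphi$. With $a=a_0+1$, the logarithm of the total time is
$$O\bigl(M^{1-1/(2k)}\log M+M/(\log M)^{a}\bigr)=o(N),$$
contrary to ETH. Q.E.D.

Since an exact fractional solution costs only about $2^t$ steps, the same reduction applies to algorithms that receive such a solution for free. Below the threshold, the dominant cost lies in rounding.

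## 4 Exact supports

An exact support can carry about $\log t$ bits of information. We exploit this with *detecting matrices* [18]: for every $b\ge2$ there is a zero-one matrix $D$ with $b$ columns and $p=O(b/\log b)$ rows such that $Dz\ne0$ for every nonzero $z\in\{-1,0,1\}^b$. Exhaustive search finds one in time $2^{O(b^2)}$.

Let **NLIN** be the class of languages accepted in linear time by nondeterministic multitape Turing machines.

**Lemma 4.1.** *Fix $k\ge2$ and a language in **NLIN**. There is an $\varepsilon>0$ such that an input of length $L$ can be transformed in time $2^{O(L^{1-\varepsilon})}$ into a list of complete instances with $t^k=O(L/\log L)$ and $n=O(t^{2k})$. The input belongs to the language if and only if some listed instance has a database with error $0$.*

**Proof.** Let $b=\lceil L^\eta\rceil$, where $\eta>0$ is a small constant chosen below.

*Dividing the computation.* Divide time into $V=\Theta(L/b)$ epochs, and divide the tapes into blocks. Epochs and blocks have the same length $\Theta(b)$, chosen so that the contents of a block fit in $b$ bits. During an epoch, each head stays within three blocks centered at its starting block. Enumerate the $2^{O(V)}$ possibilities for the starting blocks of all heads in all epochs, and fix one.

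An epoch is described by its nondeterministic choices and by $O(1)$ strings of $b$ bits. These strings give the contents of the nearby blocks, the state, and the head offsets, both before and after the epoch. They also give the displacements of the starting blocks and say whether the epoch must end in acceptance. A single circuit of size $b^{O(1)}$ checks a description.

Valid descriptions form an accepting computation exactly when certain strings have prescribed values and certain disjoint pairs of strings, from different epochs, are equal. Regard these requirements as edges with one or two ends. The degrees are bounded, so we can color the edges with colors $2,\dots,g$, where $g=O(1)$, using each color at most once at each epoch.

For each color $j$, epoch $v$ *sends* a word $\mu_j\in\{0,1\}^b$ to an address $u_j\in[V]$. If $v$ has an edge of color $j$, the address is the earliest epoch on that edge. The word is the corresponding string of $v$, complemented if $v$ is the later of two ends. If there is no such edge, $v$ sends the zero word to $v$.

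Let $d_j(u)$ be the all-ones word at the address of a two-ended edge, the prescribed string at the address of a one-ended edge, and zero otherwise. The requirements now say that the words of color $j$ sent to $u$ sum to $d_j(u)$, coordinatewise over the integers.

Finally, each epoch has a *header* of $O(\log L)$ bits. For each color, it specifies the address, the string to be sent, and whether to complement it. Epoch $v$ sends its header to address $v$ in color 1, and $d_1(v)$ is the true header. A *step* consists of an index $v$, a valid description, and a well-formed header, which need not be the true one. Its words and addresses are computed from these data. Steps are recognized by a circuit of size $b^{O(1)}$ that does not depend on the input.

*Compressing the equations.* Write each address as $u=(u',u'')$ with $u''\in[b]$, and put $F=[p]\times[b]$. Introduce cells $(j,u',f)$ for $0\le j\le g$ and $f\in F$. For $j\ge1$, a step covers the cells
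$$(j,u_j',(\iota,\beta))\quad\text{with}\quad D_{\iota,u_j''}=\mu_j(\beta)=1 .$$
The demand of $(j,u',(\iota,\beta))$ is $\sum_{u''}D_{\iota,u''}\,d_j(u',u'')_\beta$, where unused addresses contribute zero. In row $0$, a step with index $v$ covers only $(0,v',(1,v''))$. These $V$ cells have demand $1$, and the other cells in row $0$ have demand $0$.

An accepting computation with the fixed head movements meets all demands. Conversely, let a multiset of steps meet them. Row $0$ forces exactly one step per epoch. In row 1, for fixed $u'$ and $\beta$, the differences between the sent and the required bits form a vector $z\in\{-1,0,1\}^b$ with $Dz=0$. So $z=0$, and all headers are true. It follows that the differences in the other rows also lie in $\{-1,0,1\}$, and they vanish for the same reason. Thus the steps form an accepting computation.

*The items.* Each row has $\lceil V/b\rceil pb=O(L/\log L)$ cells. Let $R$ be the $k$-th root of this number, rounded up. Choose $\eta$ so small that $b^{2k}$ and all the circuit sizes $b^{O(1)}$ in this proof are at most $\sqrt R$. Encode $u'$ as $(x_1,\dots,x_k)$, with $x_1\in[\lceil R/(pb)\rceil]$ and $x_i\in[R]$ for $i>1$. Unused tuples have demand $0$. Put $F_1=F$, and $F_i=\{*\}$ for $i>1$.

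A record now has, in each position $(j,i)$, a coordinate $x_{j,i}$ and a set $S_{j,i}\subseteq F_i$. For a step, row $j$ lists the coordinates of the $u'$ at which it covers cells. The set $S_{j,1}$ consists of the $f$ that it covers there, and $S_{j,i}=\{*\}$ for $i>1$. A record is idle if every row contains an empty set.

Write the coordinates in binary and the sets as indicator vectors. A circuit of size $b^{O(1)}$, with the step as an additional input, checks that a record is idle or comes from that step. Use one constraint for each gate and one for the output, and create the items of Lemma 3.3. There are $O(\sqrt R)$ of them.

Add $\Theta(R)$ *data items* $(j,i,x,f)$, intended to be present exactly when $x_{j,i}=x$ and $f\in S_{j,i}$. Besides admissibility, require two conditions of the targets:

- A data item has joint target $0$ with each variable item that contradicts a bit of $x$ or asserts $f\notin S_{j,i}$.
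- For each $(j,i,f)$, the singleton targets of the items $(j,i,x,f)$ sum to the target of the item asserting $f\in S_{j,i}$.

In a database with error $0$, Lemma 3.3 shows that every transaction defines a step or an idle record. By the first condition, it contains only intended data items. By the second, it contains all of them.

*The targets.* An itemset with one data item from each position of a row corresponds to a cell, and its support counts the steps covering that cell. Give it the demand of the cell. Give target $V$ to every other itemset of $k$ data items from $k$ distinct positions. Give target $0$ to itemsets of data items that include two different coordinates for one position.

The remaining itemsets contain a non-data item or meet at most $k-1$ positions. Their number is
$$O(\sqrt R\,R^{k-1}+b^{2k}R^{k-1})=O(R^{k-1/2}).$$
Try all values up to $V(1+t^k)=O(t^{2k})$ for their targets, including $n$. List the admissible instances that satisfy the two conditions.

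We have shown that error $0$ on a listed instance yields an accepting computation. Conversely, start with the $V$ steps of an accepting computation. Take each itemset of $k$ data items from distinct positions that do not form a row. Add idle records having exactly these data items until its support is $V$. As in Lemma 3.4, these additions do not interfere with one another or with the demands. The supports of the resulting database occur in one of the trials.

The total time is $2^{O(V+b^2+R^{k-1/2}\log R)}=2^{O(L^{1-\varepsilon})}$ for some $\varepsilon>0$. Q.E.D.

**Theorem 4.2.** *Fix $k\ge2$, and consider $k$-SUPPSAT$[0]$ on complete instances with $n=O(t^{2k})$.*

1. *Under ETH, it cannot be solved in time $2^{o(t^k)}$.*
2. *It cannot be solved in time $2^{o(t^k\log t)}$ unless every language in **NLIN** can be decided deterministically in time $2^{o(L)}$.*

*Both statements hold for **IP**, with $k=2$.*

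**Proof.** Part 2 follows from Lemma 4.1. By the same lemma, an algorithm as in part 1 would decide every language in **NLIN** in time $2^{o(L/\log L)}$. It remains to encode a formula with $N$ clauses as an input of length $O(N\log N)$ for one such language.

List the $3N$ literal occurrences in order of their variables. Radix sort brings this list into clause order by $\lceil\log_2 3N\rceil$ stable partitions, each specified by $3N$ control bits. The input consists of markers for the boundaries between variables, the control bits, and the signs of the literals. A machine guesses one value for each variable and writes it once per occurrence. It then performs the partitions on these values and checks the clauses. This takes linear time. Hence 3SAT would be solvable in time $2^{o(N)}$. Q.E.D.

## 5 Related Work

Chvátal [8] proved that **IP** is **NP**-hard. Its membership in **NP**, mentioned as open in [25], follows from the integer Carathéodory bound of Eisenbrand and Shmonin [10]. Solving a linear program over all transactions and then rounding is the basis of the membership proof in [25]. Barak et al. [2] use the same approach to release private contingency tables. Theorem 3.5 shows that under ETH no method running in time $2^{O(t)}$ improves the worst-case error of Lemma 2.1 on complete instances by more than a constant factor.

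The closest lower bounds concern matrices that are given as part of the input. Charikar, Newman, and Nikolov [7] showed that it is **NP**-hard to distinguish discrepancy zero from discrepancy of the order of Spencer's bound. Knop, Pilipczuk, and Wrochna [17] showed under ETH that integer programs with $m$ zero-one rows need time $2^{\Omega(m\log m)}$. In both results the reduction chooses the matrix. For complete itemset instances the matrix is fixed by $t$ and $k$, and all $2^t$ of its columns are available to a solution. The formula, and the restriction to useful columns, must both be expressed through the targets.

Several of our ingredients come from earlier work. Amplifying a gap with a Hadamard matrix is the idea of [7], and Dwork and Yekhanin [12] use a similar Parseval argument for database reconstruction. The use of detecting matrices to compress equations follows [17]. Routing to obtain regular constraint graphs is standard in short PCPs [23]. We also use expander replacement [22], self-correction of linear functions [5], the conflict graph of [13], and the division of a computation into blocks [15].

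## 6 Conclusions

For itemsets of size at most a fixed $k\ge2$, and assuming ETH, the complexity of inverse frequent itemset mining has a threshold at error $\Theta(t^{k/2})$. Above it, time about $2^t$ suffices. Below it, approximation saves at most a polylogarithmic factor in the exponent of the exact algorithm. For exact supports, including intersection patterns, the exponent is $\Theta(t^k\log t)$ unless **NLIN** has subexponential algorithms.

These are worst-case results, and the instances in Theorem 3.5 use long transactions. We have not determined the complexity between the errors $ct^{k/2}$ and $Kt^{k/2}$. It also remains open whether ETH alone closes the logarithmic gaps in the exponents.
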